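# The Price of a Missing Global Clock in Dynamic Matching Markets with Faulty or Colluding Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent protocols learn the player-optimal stable matching (POSM) under unannounced arrivals and departures without a global clock. We show that a clock becomes necessary once a few players deviate from the protocol.

Our lower bounds concern markets in which an arm may declare some players ineligible and always accepts its best eligible proposer, and in which players randomize privately. They hold even if every player knows its own preferences. Against any clockless protocol, two faulty players can create blocking pairs at distance at least $\rho$ from the arms they can affect, in $\Omega(T)$ of the $T$ rounds. This needs only $O(\rho)$ arms and players. Likewise, three equally ranked players can all beat their POSM assignments simultaneously in $\Omega(T)$ rounds.

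A clock of skew $U$ removes both failures when $U$ is polynomially smaller than $T$, even under two-sided learning. For fixed market size and a fixed, known utility gap, the optimal number of rounds with a blocking pair that no faulty player can contest is $\tilde\Theta(\sqrt{UT})$, for all $1\le U\le T/2$. The same rate is optimal against equally ranked coalitions when $U\ge T^{1/3}$.

## 1. Introduction

In a matching bandit problem, players learn their preferences while competing for arms (Liu et al., 2020). Gao et al. (2026) introduced a dynamic version in which players enter and leave silently and know only their own age. They obtained regret $\tilde O(T^{1-1/K})$ with $K$ arms and conjectured that this is nearly tight. Chen et al. (2026) then achieved logarithmic dependence on $T$, up to an additive term for the time of the last event. These results suggest that a global clock is only a convenience.

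However, both results require every entrant to run the protocol. An open market also receives walk-ins, malfunctioning agents and colluding groups. Such players can take the arms that prefer them, but one would hope that the rest of the market stays stable. One would also hope to keep the group strategy-proofness of deferred acceptance (DA), and Gao et al. list incentives as an open direction. Can these properties be achieved without a global clock?

The difficulty is that a player cannot see who displaced it. If its favorite arm is taken at erratic times by a faulty player, it should settle for its second choice. If the arm is taken by an honest player, it should return as soon as that player leaves. A common restart time reconciles these demands, because honest players then move up together. Without a clock, one might try rate limits, advance notices or messages encoded in collisions.

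We prove that every such attempt fails, and we determine the value of clock accuracy up to logarithmic factors. Fix the market size and the utility gap, and let $U$ be the clock skew.

| Rounds counted | No clock | Skew $U$, lower bound | Skew $U$, upper bound |
|---|---|---|---|
| There is a blocking pair that no faulty player can contest | $\Omega(T)$ | $\Omega(\sqrt{UT}/\log T)$ | $\tilde O(\sqrt{UT})$ |
| All members of an equally ranked coalition beat the POSM | $\Omega(T)$ | $\Omega(\sqrt{UT}/\log T)$ | $\tilde O(\sqrt{UT}+T^{2/3})$ |

The lower bounds assume private randomness and arms that accept their best eligible proposer. They use eligibility constraints, which are standard in matching theory but absent from the model of Gao et al. The upper bounds cover that model as well, and allow both sides to learn.

The main tool is a combinatorial lemma. A family of binary words that approximately contains all intervals, and is approximately closed under AND, OR and shifts, must come close to a random word. The lemma tolerates a small constant fraction of errors in every operation.

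Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the upper and lower bounds. Proofs are in the appendices.

## 2. Related Work

**Dynamic Matching Markets.** The closest works are Gao et al. (2026) and Chen et al. (2026), both with complete lists and obedient players. The lower bounds of Chen et al. measure the cost of detecting population changes and of learning. Ours measure the cost of lacking a clock. In multi-player bandits, Rosenski et al. (2016) handle turnover by restarting on a shared clock, an idea we reuse. Fan et al. (2025) dispense with that clock.

**Incentives.** Centralized DA is weakly group strategy-proof for the proposers (Dubins & Freedman, 1981). Liu et al. (2020) and Kong & Li (2024) study a single deviating player in static matching bandits. Our algorithm keeps rejected proposals alive, in the spirit of the cumulative offer process (Hatfield & Milgrom, 2005).

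**Fault Containment.** Confining faults to a neighborhood goes back to Nesterenko & Arora (2002), and Dubois et al. (2012) do so for maximal matching. Constantinescu et al. (2025) study one-shot Byzantine stable matching with messages and synchronized clocks.

**Proof Techniques.** Letting faulty players simulate a larger system is due to Fischer et al. (1986), and shifting clocks is due to Lundelius & Lynch (1984). Mayr & Subramanian (1992) relate stable matching to circuits. Our combinatorial lemma uses majority restoration (von Neumann, 1956) and self-correction (Blum et al., 1993). Alternating self-correction with a reduction between scales follows Impagliazzo & Wigderson (2001).

## 3. The Model

There are $K\ge2$ arms, $T$ rounds and $N$ players in total. Each player is active during an interval fixed in advance, and at most $K$ players are active at once. In each round, every active player proposes to one arm. It observes only whether it was accepted and, if so, its reward.

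**Preferences and Utilities.** A match between player $p$ and arm $a$ gives them rewards in $[0,1]$ with means $\mu_{p,a}>0$ and $\pi_{a,p}$. Rewards are i.i.d. across the matches of each pair. Any two means of the same participant differ by at least $\Delta>0$.

Each arm knows a set of *eligible* players and rejects all others. An *informed* arm accepts its best eligible proposer. A *UCB* arm accepts the eligible proposer that maximizes $\hat\pi+\sqrt{2\log(KT)/n}$. Here $n$ counts their past matches, $\hat\pi$ is the arm's empirical mean, and the index is infinite if $n=0$.

**Clocks and Faults.** Under a clock of *skew* $U$, player $p$ reads $t+\theta_p$ in round $t$, for an unknown integer $\theta_p\in[0,U]$. A *clockless* protocol ignores this reading, although players may count their own rounds. Protocols may depend on $K,T,\Delta,U$ and use private randomness.

A fixed, unknown set of players is *faulty*. Their proposals may depend on the entire past. The other players are *honest*. The faulty players are *peers* if, at each arm, they are either all ineligible or all eligible and ranked consecutively.

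**Stability and Regrets.** A pair $(p,a)$ *blocks* a matching if $p$ is eligible at $a$ and each prefers the other to its current outcome, where being unmatched is worst. Let $m_t^*$ be the POSM of all players active in round $t$. We use three expected counts.

- $\mathrm{Mis}(T)$ counts the rounds whose matching differs from $m_t^*$, when all players are honest. It bounds every player's POSM regret.
- $\mathrm{Blk}(T)$ counts the rounds with an *uncontested* blocking pair $(p,a)$. This means that $p$ is honest and no eligible faulty player outranks $p$ at $a$.
- $\mathrm{Win}(T)$ counts the rounds in which some faulty player is active and every active faulty player strictly prefers its outcome to that in $m_t^*$.

Call two arms adjacent if some honest player is eligible at both. For $\rho\ge1$, $\mathrm{Blk}_\rho(T)$ counts only blocking pairs whose arm is at distance at least $\rho$ from every arm with an eligible faulty player. Thus $\mathrm{Blk}_\rho(T)\le\mathrm{Blk}(T)$.

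## 4. Algorithm for Two-sided Learning with an Approximate Clock

### 4.1. Algorithm Overview

Players restart DA every $P$ rounds. Each period begins with an *opening*, which absorbs the skew and collects samples.

Let $n_0=\lfloor8\log(KT)/\Delta^2\rfloor+1$. A player has *explored* an arm once it has been accepted there $n_0$ times. The arm's score is the mean of those $n_0$ rewards.

**Algorithm 1** Restart-DA (for player $p$, with parameters $P\ge U$ and $0\le\varepsilon\le\frac1{2K}$)

1. On arrival, and whenever the clock reads a multiple of $P$, list the explored arms by decreasing score, followed by $\bot$. Set the *position* $x_p$ to the first entry.
2. At all times, $p$ *claims* the unlisted arms and the listed arms at or above $x_p$.
3. *Opening.* While the reading modulo $P$ is below $U+K$, propose to the unlisted arms in cyclic order. If there are none, propose to $x_p$.
4. Otherwise, propose to each claimed arm with probability $\varepsilon$. With the remaining probability, propose to $x_p$, or to any arm if $x_p=\bot$. If a proposal to $x_p$ is rejected, advance $x_p$ by one entry.

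### 4.2. Regret Analysis

**Theorem 4.1.** *Let the clock have skew $U\le T$, let every arm be informed or UCB, and put $F=NK\Delta^{-2}\log(KT)$.*

*(a) With $\varepsilon=0$ and $P=\lceil\sqrt{(U+K^2)T}\rceil$, both $\mathrm{Mis}(T)$ and, for arbitrary faulty players, $\mathrm{Blk}(T)$ are*
$$O\big(F\sqrt{(U+K^2)T}\big).$$

*(b) With $\varepsilon=T^{-1/3}/(2K)$ and $P=\lceil\sqrt{UT}+T^{2/3}\rceil$, these two counts are $O\big(F(\sqrt{UT}+T^{2/3})\big)$. If the faulty players are peers, so is $\mathrm{Win}(T)$.*

Appendix A gives the proof. Claims only grow within a period. Hence the best honest claimant of an arm stays there unless a faulty player outranks it.

If everyone is known to arrive by round $U$, then a player's age plus $U$ is already a clock of skew $U$. So the clockless model with a known constant stabilization time contains an accurate clock. Our lower bounds use arrivals that are spread out.

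## 5. Lower Bounds without an Accurate Clock

In this section, arms are informed and rewards are deterministic. Each player is told its own utilities and where it is eligible.

### 5.1. Construction Overview

Fix $\rho\ge1$, a skew $1\le U\le T/2$ and a length $L\le T/2$. We describe a player by listing its eligible arms in order of preference. For binary words, $|x-y|$ is the Hamming distance. The shift $S_s$ is given by $S_sx(t)=x(t-s)$, padded with zeros.

**Wires.** There are three wires on disjoint sets of arms. Wire $j$ has arms $c_j^0,\dots,c_j^\rho$ and $\rho$ honest players, ranked in order. Its $h$-th player has the list $c_j^{h-1}\succ c_j^h$. The players of a wire share one clock offset and are active while their clock reads $U+1,\dots,U+L$.

The *input* $x\in\{0,1\}^L$ records when a higher-ranked eligible player proposes to $c_j^0$. The *output* $W_j(x)\in\{0,1\}^L$ records when the last player of the wire proposes to $c_j^\rho$. The wire's error on $x$ is
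$$e_j(x)=\mathbb E\,|W_j(x)-x|.$$

**Circuits.** A circuit consists of up to two input wires $i,j$, a *connector* of honest players, and a different output wire $k$.

| Connector | Lists of its players | Ideal word |
|---|---|---|
| Source | $c_k^0$, active on an interval $I$ (possibly empty) | $\mathbf 1_I$ |
| Shift | $c_i^\rho\succ c_k^0$ | $S_sx$ |
| AND | $c_i^\rho\succ c_j^\rho\succ c_k^0$ | $x\wedge y$ |
| OR | first $c_i^\rho\succ c_j^\rho$, then $c_j^\rho\succ c_k^0$ | $x\vee y$ |

Each input, $x$ or $y$, is a fixed word played by a faulty player who is eligible only at that wire's first arm. All arms use one ranking: faulty players, input wires, connector, output wire. In particular, no player affects a higher-ranked one.

All honest players share one offset and, apart from the source, one lifetime. The exception is the Shift circuit. There the output wire's offset exceeds the others' by $s$, where $|s|\le U$.

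Let $z\in\{0,1\}^L$ be the input that the connector gives to wire $k$. Call a player *correct* in a round if it proposes to its best eligible arm that has no higher-ranked eligible proposer, or if there is no such arm. A wire of correct players copies its input bit. A correct connector with correctly copied inputs produces the ideal bit.

### 5.2. Lower-Bound Analysis

Put $\Lambda=\max\{U,\sqrt{UT}/\log T\}$. Below, $c>0$ is an absolute constant, $T\ge32$ and $1\le U\le T/2$. The markets have informed arms, eligibility constraints, at most $K$ players in total, and $\Delta\ge1/K$.

**Theorem 5.1.** *Let $\rho\ge1$ and $K\ge3\rho+4$. For every protocol with skew $U$, there is a market with at most two faulty players, each eligible at one arm, in which*
$$\mathrm{Blk}_\rho(T)\ge c\Lambda.$$

**Theorem 5.2.** *Let $K\ge9$. For every protocol with skew $U$, there is a market with three faulty peers in which*
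$$\mathrm{Win}(T)\ge c\Lambda.$$

For a clockless protocol we may take $U=\lfloor T/2\rfloor$, so **both bounds become $\Omega(T)$**. In both theorems the faulty players follow fixed schedules.

Appendix B gives the proofs. A wire must copy any word that honest players produce. It cannot tell when a faulty player replays that word, so the output of one small market can be reused as the input of another. The words that wires copy are therefore approximately closed under AND, OR and shifts. This forces them to be very numerous. But a wire must act before seeing each bit, so it can copy only a few words.

**Faults Are Necessary.** Consider a market with a common ranking, known preferences and no faults. Let each player advance on rejection and return to the top of its list every $P$ rounds of its own life. Suppose the first $j$ players propose only at or above their stable arms. Then the next player is never rejected at its stable arm, so it does the same after its next restart. From $KP$ rounds after an arrival or departure until the next one, every round without an advance therefore realizes the POSM. This gives $\mathrm{Mis}(T)=O(NKP+K^2T/P)$ with no clock.

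**General Coalitions Defeat Any Clock.** Theorem 4.1(b) cannot be extended from peers to all coalitions. Let an honest $p$ have the list $a\succ b$. Let $d_1$ outrank $p$ at $a$ and propose to $a$ or to a spare arm $e$ by a fair coin. Consider two markets:

- $d_2$ has top choices $a\succ e$, and $d_1$ has top choices $e\succ e'$, where $e'$ is another spare arm.
- $d_2$ has top choices $b\succ a$, and $d_1$ has top choices $a\succ e$.

In each market, $d_2$ ranks below $p$ at its first choice and above $d_1$ at its second. So the POSM gives both their second choices. Let $d_2$ always propose to its first choice. Player $p$ has the same view in both markets, and it skips $a$ or $b$ in every round. Hence $\mathrm{Win}(T)\ge T/4$ in one of them.

**Complete Lists.** Eligibility can be imitated by one extra faulty player per arm, who always proposes there and ranks just below the eligible players. So the lower bound on $\mathrm{Blk}(T)$ also holds with complete lists, if up to $2K$ players may be active.

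## 6. Conclusion and Future Directions

In markets with eligibility constraints and informed arms, a clock determines whether faults can be contained and whether peers can profit from collusion. For fixed market size and gap, skew $U$ costs $\sqrt{UT}$ rounds of uncontested instability, up to logarithmic factors.

**Future Directions.** Our lower bounds do not cover complete lists with at most $K$ active players. They also do not cover shared randomness, or arms that may be programmed to signal the time. Coalitions of two peers remain open, as does the optimal rate of $\mathrm{Win}(T)$ for $U<T^{1/3}$.

## A. Proof of Theorem 4.1

We use the Dubins–Freedman theorem in the following form (see also Roth & Sotomayor, 1990, Chapter 4). Suppose a nonempty set of players submit arbitrary lists, possibly omitting arms, and everyone else is truthful. Then player-proposing DA cannot make all of them strictly better off than in the true POSM.

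**Good Event.** Consider the event that, for every pair, both sides and every $n\le T$, the mean of the first $n$ rewards is within $\sqrt{2\log(KT)/n}$ of its expectation. By Hoeffding's inequality and $N\le KT$, it fails with probability at most $4/(KT)^2$. Its failure costs $O(1)$, so we assume that it holds.

Then every list is in the true order. Moreover, a UCB arm can wrongly accept a player only if they have matched fewer than $n_0$ times.

A round is *disturbed* if a player arrives or leaves, an arm errs, or an honest player is accepted by an arm it has not yet explored. There are at most $2N+2NKn_0=O(F)$ such rounds.

Period $k$ is *quiet* if $[kP-U,(k+1)P)$ lies within the horizon and has no disturbed round. The other periods cover $O(FP)$ rounds. In a quiet period, all honest players are in the opening during $[kP,kP+K)$. They are all past it during the *core* $[kP+U+K,(k+1)P-U)$.

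**Lemma A.1.** *Let $t$ be a core round of a quiet period, and let $r$ be the highest-ranked eligible honest claimant of arm $a$. If no eligible faulty player outranks $r$ at $a$, then $x_r=a$.*

*Proof.* During $[kP,t]$, claims only grow and honest players propose only to claimed arms. So $a$ has accepted every proposal of $r$ in this interval. If $a$ were unlisted, $r$ would have proposed to it during $[kP,kP+K)$, causing a disturbance. Thus $a$ is listed at or above $x_r$. It is not above $x_r$, since advancing requires a rejection. ∎

Call a core round of a quiet period *still* if every honest $p$ with $x_p\ne\bot$ proposes to $x_p$ and is accepted. Each period has at most $K^2$ advances. Hence the expected number of rounds that are not still is
$$O\big(FP+(U+K^2)T/P+K^2\varepsilon T\big).\tag{1}$$

**Lemma A.2.** *A still round has no uncontested blocking pair. If all players are honest, its matching is the POSM $m^*$.*

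*Proof.* Suppose $(p,a)$ is an uncontested blocking pair. Then $p$ claims $a$. By Lemma A.1, the best eligible honest claimant of $a$ is matched to it. That player is $p$ or outranks $p$, a contradiction.

Now let everyone be honest, and let $p$ be matched in $m^*$. If $m^*(p)$ were unlisted for $p$, then $p$ would propose there during $[kP,kP+K)$ and lose to some $q$. A winner in an undisturbed opening has explored every arm and proposes to its favorite. So $(q,m^*(p))$ would block $m^*$. Hence every position starts at or above its POSM arm.

Consider the first time some $p$ advances past $m^*(p)$, and let $q$ be the winner there. This arm is listed and claimed by $q$, so $m^*(p)\succeq_q x_q\succeq_q m^*(q)$. Again $(q,m^*(p))$ blocks $m^*$.

The matching of a still round is therefore stable and weakly better than $m^*$ for every player. So it equals $m^*$. ∎

For $\varepsilon>0$, let $\tau=\lceil8\log(KT)/\varepsilon\rceil$. Call a still round *settled* if the preceding $\tau$ rounds are core rounds without an advance. At most $(K^2+1)\tau$ still rounds per period are not settled.

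Suppose two honest players $p,r$ are past the opening and $r$ claims $x_p$. Given the past, both propose to $x_p$ with probability at least $\varepsilon/2$. If $r$ is eligible there and outranks $p$, this makes $p$ advance in an undisturbed round. We take a union bound over starting times and pairs. Except with probability $TK^2e^{-\varepsilon\tau/2}\le1/T$:

> (∗) In a settled round, no honest player's position is claimed by a higher-ranked eligible honest player.

**Lemma A.3.** *If the faulty players are peers and (∗) holds, no settled round counts toward $\mathrm{Win}(T)$.*

*Proof.* Suppose that, in a settled round, each active faulty player $d$ obtains an arm $a_d\succ_d m^*(d)$. Run DA with each $d$ listing only $a_d$. We show that no honest $p$ is rejected by $x_p$ and that no $d$ is rejected. Before the first violation, all honest proposals go to claimed arms.

Suppose the first violation rejects $p$ from $x_p$. In the actual round, $x_p$ accepted $p$. So $p$ is eligible there, and $x_p$ is none of the arms $a_d$. The rejection must then be due to a higher-ranked honest claimant, contradicting (∗).

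Suppose instead that it rejects $d$. The arms $a_d$ are distinct, so an eligible honest claimant outranks $d$ at $a_d$. That claimant outranks all the peers. By Lemma A.1, an honest player was matched to $a_d$ in the actual round, a contradiction.

Thus DA gives every $d$ the arm $a_d$, which contradicts the Dubins–Freedman theorem. ∎

**Combining the auxiliary results.** By Lemma A.2, expression (1) bounds $\mathrm{Mis}(T)$ and $\mathrm{Blk}(T)$. By Lemma A.3, adding $O(K^2\tau T/P)$ bounds $\mathrm{Win}(T)$. Substituting the parameters gives the theorem. In part (b) we use $K^3\log(KT)=O(F)$, which follows from $\Delta\le1/(K-1)$. ∎

## B. Proofs of Theorems 5.1 and 5.2

### B.1. Approximately Closed Families

**Definition B.1.** A family $\mathcal G\subseteq\{0,1\}^L$ is *$(g,U)$-closed* if each of the following words is within distance $g$ of a member of $\mathcal G$:

- the indicator of any interval, possibly empty;
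- $x\wedge y$, $x\vee y$ and $S_sx$, for any $x,y\in\mathcal G$ and $|s|\le U$.

**Lemma B.2.** *There is an absolute constant $c_0>0$ with the following property. Let $L=n\ell$, where $\ell\ge2$ is a power of two. Let $\mathcal G$ be $(g,U)$-closed, and put*
$$\delta=\frac g\ell+\frac{g\ell}{UL}.$$
*If $\delta\min\{n,\log_2\ell\}\le c_0$, then a uniformly random word has expected distance at most $L/25$ from $\mathcal G$.*

*Proof.* Split the positions into $n$ consecutive *rows*, each indexed by $\mathbb Z_\ell$. Let $R_s$ rotate every row, so that $R_sf(t)=f(t-s)$.

Let $\mathcal F$ be the convex hull of $\mathcal G$. For $f\in[0,1]^L$, let $D(f)$ be its $\ell_1$-distance from $\mathcal F$, divided by $L$. Write $f\sqcup h=f+h-fh$ and $M(u)=3u^2-2u^3$. All operations act pointwise.

**Step 1: Basic operations.** The function $D$ is convex and has the following properties.

(i) *$D(fh)$ and $D(f\sqcup h)$ are at most $D(f)+D(h)+g/L$.* For $f,h\in\mathcal F$, these functions are $\mathbb E[x\wedge y]$ and $\mathbb E[x\vee y]$ for independent random $x,y\in\mathcal G$. The general case follows because both operations are 1-Lipschitz in each argument. Note that $g/L\le\delta$.

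(ii) *$D(M(f))\le\frac32D(f)+4\delta$.* For $f\in\mathcal F$, $M(f)$ is the expected majority of three independent members of $\mathcal G$. Majority takes four gates, and $M$ is $\frac32$-Lipschitz.

(iii) *A union of at most $n$ intervals has $D\le2ng/L\le2\delta$.* By convexity, so does every function in $[0,1]^L$ that is constant on rows.

(iv) *$D(R_sf)\le D(f)+9\delta$.* Since $R_s$ is a linear isometry, it suffices to consider $x\in\mathcal G$ and $0\le s<\ell$. Then
$$R_sx=(S_sx\wedge\chi)\vee(S_{s-\ell}x\wedge\bar\chi),$$
where $\chi$ marks the positions $t\ge s$ of each row. Each of the two shifts has $D\le\lceil\ell/U\rceil g/L\le\delta$. Now apply (i) and (iii).

Each stage below starts from members of $\mathcal F$ and applies a bounded number of layers of these operations and of averaging. Its result therefore has $D\le C\delta$ for an absolute constant $C$.

We then *round* the result to a nearest member of $\mathcal F$. Put $\eta=1/100$. We discard every row on which rounding changes the result by more than $\eta/2$ on average. When the result depends on a uniformly random word, we average over that word too. By Markov's inequality, each stage discards at most $2C\delta n/\eta$ rows.

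The map $M$ is increasing on $[0,1]$, satisfies $M(1-u)=1-M(u)$, and has $M(u)<u$ on $(0,\frac12)$. Fix an iterate $M^*$ of $M$ such that $M^*(\frac12-\frac\eta{512})\le\eta/4$.

**Step 2: Square waves at every scale.** Let $m_q(t)=\mathbf 1[t\bmod2q<q]$. For $q=\ell/2,\ell/4,\dots,1$, we construct $f_q\in\mathcal F$ whose mean distance from $m_q$ is at most $\eta$ on every surviving row.

For $q=\ell/2$, use (iii) and round. Given $f_{2q}$, put
$$v=f_{2q}\cdot R_{-q}f_{2q},\qquad \zeta=e^{i\pi/q}.$$
On a surviving row, $v$ is within mean distance $2\eta$ of $\mathbf 1[t\bmod4q<q]$. Let $u$ be the mean of $v$ on this row, and let $\gamma=\frac1\ell\sum_tv(t)\zeta^{-t}$. Then
$$|\gamma|\ge\frac1{4q}\cdot\frac2{|1-\zeta|}-2\eta\ge\frac1{2\pi}-2\eta\ge\frac18.$$

For $\omega\in\{\pm1,\pm i\}$, the weights $(1+\operatorname{Re}(\omega\zeta^s))/\ell$ form a probability distribution on $s\in\mathbb Z_\ell$. Averaging $R_sv$ with these weights gives exactly
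$$v_\omega(t)=u+\operatorname{Re}(\omega\gamma\zeta^t).$$

Write $\psi(t)=\sin(\pi(t+\frac12)/q)=\operatorname{Re}(\beta\zeta^t)$, where $|\beta|=1$. Since $|\beta/(64\gamma)|\le\frac18$, there are numbers $\lambda_\omega\in[0,\frac18]$, at most two of them nonzero, with
$$\sum_\omega\lambda_\omega\omega=\frac{\beta}{64\gamma}.$$
Choose them separately on each surviving row, and set them to zero on discarded rows. Let $\kappa=\frac12-u\sum_\omega\lambda_\omega\in[\frac14,\frac12]$. On every surviving row,
$$\sum_\omega\tfrac18\,(8\lambda_\omega)\,v_\omega+\tfrac12\,(2\kappa)=\tfrac12+\tfrac1{64}\psi.$$
The left side uses only the operations of Step 1, because $8\lambda_\omega$ and $2\kappa$ are constant on rows and lie in $[0,1]$.

The function $\psi$ is positive exactly where $m_q=1$. Also,
$$|\psi(t)|\ge\frac2q\operatorname{dist}\big(t+\tfrac12,\,q\mathbb Z\big).$$
There are at most $2y$ positive half-integers up to $y$. Hence $|\psi|\le\eta/8$ on at most an $\eta/4$ fraction of a row. Applying $M^*$ therefore gives a function within mean distance $\eta/2$ of $m_q$. Round it to obtain $f_q$.

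**Step 3: Periodic words of every period.** Let $\mathcal P_q$ be the set of words in which each row is $q$-periodic. For $q=1,2,4,\dots,\ell$, we construct a map $\Phi_q:\mathcal P_q\to\mathcal F$. For uniform $w\in\mathcal P_q$, the expected mean distance between $\Phi_q(w)$ and $w$ will be at most $3\eta$ on every surviving row.

For $q=1$, use (iii) and round. Given $\Phi_q$ with $q\le\ell/2$, put
$$\Psi(w)=\frac1\ell\sum_sR_{-s}\Phi_q(R_sw).$$
The uniform law on $\mathcal P_q$ is invariant under rotation. So $\mathbb E|\Psi(w)(t)-w(t)|\le3\eta$ at *each* position $t$ of a surviving row.

Now fix any $w\in\mathcal P_q$. Draw $r$ uniformly from $\mathcal P_q$, and let $r'$ agree with $r$ exactly where $w=1$. Each of $r,r',\bar r,\bar r'$ is uniform on $\mathcal P_q$, and $w=(rr')\sqcup(\bar r\bar r')$. Hence
$$\mathbb E_r\big[(\Psi(r)\Psi(r'))\sqcup(\Psi(\bar r)\Psi(\bar r'))\big]$$
is within $12\eta$ of $w$ at each surviving position. Applying $M^*$ gives a function $\Gamma(w)$ that is within $\eta/4$ of $w$ at those positions.

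Every $w\in\mathcal P_{2q}$ can be written as $(m_qw^1)\sqcup((R_qm_q)w^2)$ with $w^1,w^2\in\mathcal P_q$. Therefore
$$\big(f_q\,\Gamma(w^1)\big)\sqcup\big((R_qf_q)\,\Gamma(w^2)\big)$$
is within mean distance $2\eta+\eta/2$ of $w$ on every surviving row. Round it to obtain $\Phi_{2q}(w)$.

**Step 4: Conclusion.** There are at most $3\log_2\ell$ stages. Choose $c_0$ small enough. If $\delta n\le c_0$, each stage discards fewer than one row, and hence none. If $\delta\log_2\ell\le c_0$, at most $\eta n$ rows are discarded in total.

In either case, a uniform $w\in\mathcal P_\ell=\{0,1\}^L$ has expected distance at most $4\eta L=L/25$ from $\mathcal F$. For a binary word $w$, the $\ell_1$-distance to $w$ is affine on $[0,1]^L$. So its minimum over $\mathcal F$ is attained in $\mathcal G$. ∎

### B.2. Circuits Cannot Be Accurate

**Definition B.3.** A protocol is *$H$-accurate* if, for every $L\le T/2$, every circuit and all input words:

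- **(A)** $\mathbb E|W_k(z)-z|\le H$.
- **(B)** In expectation, there are at most $H$ rounds in which all input wires copy their bits but some connector player is incorrect.

**Lemma B.4.** *If a protocol is $H$-accurate with $H>0$, then $H\ge c_1\Lambda$ for an absolute constant $c_1>0$.*

*Proof.* Fix $L\le T/2$, and let $\mathcal G_j=\{x:e_j(x)\le3H\}$.

*Closure.* Take a circuit whose inputs belong to the families of their wires. By (B), the expected distance from $z$ to the ideal word is at most $H+2\cdot3H=7H$.

The word $z$ is independent of the coins of wire $k$. Given $z$, that wire's players have the same feedback and clock readings as if a faulty player had played $z$. So (A) says that $\mathbb E\,e_k(z)\le H$. This bound does not depend on the errors of the inputs, which is why errors do not accumulate.

By Markov's inequality, with probability at least $1/3$ the word $z$ lies in $\mathcal G_k$ and is within $21H$ of the ideal word. In particular, such a word exists.

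A Shift circuit with $s=0$ moves a word from one wire to another. To combine two words of $\mathcal G_1$, move one to wire 2, apply the connector into wire 3, and move the result back to wire 1. Shifts take two circuits, and intervals take one. Thus $\mathcal G_1$ is $(63H,U)$-closed.

*Counting.* Fix the coins of wire 1. Each output bit depends only on earlier input bits, so $x\mapsto x\oplus W_1(x)$ is a bijection. Let $V(r)$ be the size of a Hamming ball of radius $r$. Exactly $V(6H)$ words are copied with at most $6H$ errors. Each word of $\mathcal G_1$ is among them with probability at least $1/2$ over the coins. Hence
$$|\mathcal G_1|\le2V(6H).$$

Suppose that $L\ge8$, that $6H\le L/20$, and that the hypothesis of Lemma B.2 holds with $g=63H$. By Markov's inequality, at least a fifth of all words are within $L/20$ of $\mathcal G_1$. Since $V(L/20)\le2^{0.29L}$, we get
$$2^L/5\le2\cdot2^{0.58L},$$
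which is false for $L\ge8$.

Now suppose $L=n\ell\ge8$ and $\ell^2\le UL$. Then $\delta\le126H/\ell$, so either $H>L/120$ or $126H\min\{n,\log_2\ell\}>c_0\ell$. In both cases,
$$H=\Omega\big(\ell/\min\{n,\log_2\ell\}\big).\tag{2}$$

*Choice of parameters.* First let $\ell$ be the largest power of two not exceeding $\sqrt{UT}/2$, and let $n=\lfloor T/(2\ell)\rfloor$. Then $\ell\ge2$, $T/4\le L\le T/2$ and $\ell^2\le UL$. So (2) gives $H=\Omega(\sqrt{UT}/\log T)$.

If $U\ge8$, we may also take $n=1$ and let $\ell$ be the largest power of two not exceeding $U$. Then (2) gives $H=\Omega(U)$. For $U<8$, this already follows from the first bound. ∎

### B.3. Combining the Auxiliary Results

*Proof of Theorem 5.1.* A circuit uses at most $3\rho+3$ arms and $3\rho+4$ players. Its rankings can be realized with $\Delta\ge1/K$. Let $G$ be the largest value of $\mathrm{Blk}_\rho(T)$ over the finitely many circuits and inputs.

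An incorrect player forms a blocking pair with the arm it should have chosen. Every arm listed by the connector or by the output wire is at distance at least $\rho$ from the faulty players' arms. So, outside at most $G$ rounds in expectation, all these players are correct. This gives (A) and (B) for every $H>G$. Lemma B.4 yields $G\ge c_1\Lambda$. ∎

*Proof of Theorem 5.2.* Take $\rho=1$ and add three arms $o_1,o_2,o_3$ at which no honest player is eligible.

Consider the honest players of a circuit, possibly with the lowest-ranked ones deleted. A single input wire is a special case. Let $\sigma\in\{0,1\}^2$ be a pair of input bits, with 0 for a missing input. Let $m_\sigma$ be the matching in which the active honest players choose in rank order, after the input arms with bit 1 are removed. Fix an arm $b$ of the circuit that is not the first arm of an input wire.

We add peers $d_3\succ d_1\succ d_2$, ranked in this order among themselves. They are eligible exactly at:

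- the first arms of the input wires, above all honest players;
- the arm $b$, below all honest players;
- the arms $o_1,o_2,o_3$.

For $j=1,2$, let $h_j$ be the first arm of the $j$-th input wire if $\sigma_j=1$, and let $h_j=o_j$ otherwise. The peers' first two choices are
$$d_3:\ b\succ h_1,\qquad d_1:\ h_1\succ h_2,\qquad d_2:\ h_2\succ o_3.$$
This market uses at most nine arms and eight players. Let $G$ be the largest value of $\mathrm{Win}(T)$ over all these markets and all fixed schedules of the peers.

Suppose $m_\sigma$ occupies $b$, and run DA in the following order. First $d_1$ and $d_2$ take $h_1$ and $h_2$, and the honest players reach $m_\sigma$. Then $d_3$ is rejected at $b$ and displaces $d_1$, who displaces $d_2$ to $o_3$. So the POSM gives every peer its second choice.

Let the peers deviate as follows. For $j=1,2$, player $d_j$ plays the $j$-th input word and proposes to $o_j$ at all other times. Player $d_3$ always proposes to $b$. The honest players then have exactly their views from the circuit. Whenever the input bits are $\sigma$ and no eligible honest player proposes to $b$, all three peers get their first choices. We conclude:

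> (∗∗) For each $\sigma$ and $b$, there are in expectation at most $G$ rounds in which the input bits are $\sigma$, $m_\sigma$ occupies $b$, and no eligible honest player proposes to $b$.

*Condition (A).* Suppose wire $k$ has input bit 0 and output bit 1. Then $c_k^0$ has no eligible honest proposer. Yet every $m_\sigma$ occupies it, since it is the first choice of the wire's player. Summing (∗∗) over $\sigma$ bounds these rounds by $4G$.

For input bit 1 and output bit 0, condition on $z$. Apply (∗∗) to wire $k$ alone, with input $z$, $\sigma=(1,0)$ and $b=c_k^1$. This bounds these rounds by $G$. So (A) holds with $5G$.

*Condition (B).* Fix a connector player $p$ and delete all lower-ranked honest players, which does not affect $p$. Consider a round in which the input wires copy their bits $\sigma$ and any earlier connector player is correct. Among the arms on $p$'s list, higher-ranked players take the same ones as in $m_\sigma$. If $p$ is incorrect, then $m_\sigma(p)$ has no eligible honest proposer. Summing (∗∗) over four values of $\sigma$ and at most two connector players gives (B) with $8G$.

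The protocol is therefore $H$-accurate for every $H>8G$. Lemma B.4 yields $G\ge c_1\Lambda/8$. ∎
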